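# When Neurons Must Pair Up: A $\sqrt{d/\log d}$ Plateau in Representing Linear Maps via ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tinaz, Xie and Soltanolkotabi proved that two ReLU neurons, with both layers trained from a small random initialization, learn a scalar linear function at a dimension-free rate. Their motivating example is the autoencoder, and for several outputs they observe that the neurons form antipodal pairs. We show that their guarantee does not extend to the autoencoder. A network of width $\alpha d$, $\alpha\ge2$, can represent the identity on $\mathbb R^d$ exactly. Nevertheless, gradient flow stalls at an explicit constant relative error for a time of order at least $\sqrt{d/\log d}$, even with infinitely many Gaussian samples. At width $2d$ the error is $(\pi-2)/(3\pi-2)\approx15.4\%$, and it lasts at least until time $(7.00\ldots-o(1))\sqrt{d/\log d}$. We also determine the motion hidden by this plateau. All overlaps between neurons follow the same Riccati equation, and the time above is its first blow-up time. The proof shows that the weights remain a Lipschitz function of the initialization, and then uses Gaussian concentration and the symmetry between neurons to control every overlap.

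## 1 Introduction

### 1.1 Motivation

A ReLU network represents a linear function by cancellation: $\phi(z)-\phi(-z)=z$, where $\phi(z)=\max(z,0)$. Tinaz, Xie and Soltanolkotabi [1] showed that gradient descent (GD) finds this cancellation quickly when there is one output. For a unit-norm target, initialization scale $\sigma$ and a small step size $\mu$, a burn-in of $O(\mu^{-1}\log(1/\sigma))$ steps is followed by contraction at rate $1-c\mu$. The constants do not depend on the dimension.

Autoencoders, which motivate that work, have many outputs. Appendix E of [1] trains $2r$ neurons on $r$ orthonormal linear targets and finds that they settle into $r$ antipodal pairs. With one output, the target tells each neuron where to go. With many outputs it does not, and each neuron has to select a partner from many equally good candidates. This raises the following question.

> *Does the dimension-free rate survive when the linear target has many outputs, and how are the partners selected?*

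Our contributions are as follows.

- **A lower bound.** For the identity target, the loss stays at a constant fraction of its initial value for time $\Omega(\sqrt{d/\log d})$. We compute the fraction exactly. The bound holds at exact parameterization and under any constant-factor over-parameterization.
- **A law for the onset of pairing.** During the plateau, the cosine $r$ between any two neurons follows $\dot r=-\kappa r^2$ to leading order, with an explicit $\kappa$.
- **A method for long times at linear width.** We control $\Theta(d)$ strongly coupled neurons entry by entry for a polynomially long time. Both layers are trained, with no weight tying or normalization.

### 1.2 Problem Formulation

**Data Model.** The input is $x\sim\mathcal N(0,I_d)$ and the target is $x$.

**Network Model.** The predictor is $x\mapsto V^T\phi(Wx)$, where $V,W\in\mathbb R^{k\times d}$ have rows $v_i,w_i$. We take $k=\lceil\alpha d\rceil$ with $\alpha\ge2$ fixed. Exact parameterization is $\alpha=2$.

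**Training Loss.** We run gradient flow in $(V,W)$ on the population loss
$$\mathcal L(V,W)=\tfrac12\,\mathbb E\|V^T\phi(Wx)-x\|^2 .$$
The zero network has loss $d/2$, so we call $2\mathcal L/d$ the *relative error*. The initial entries are i.i.d. $\mathcal N(0,\sigma^2/d)$, where $e^{-d^{1/5}}\le\sigma\le1/d$. The lower limit ensures that leaving the origin takes a negligible share of the time.

All limits are as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. We write
$$\rho=\frac dk,\qquad \beta=\frac2\pi,\qquad \gamma=1-\beta,\qquad s_*=\frac2{1+\gamma\rho},\qquad \epsilon=\sqrt{\frac{\log d}{d}} .$$

## 2 Landscape Analysis: Why do many outputs slow training down?

Let $\omega_i=\|w_i\|$, and let $r_{ij}$ be the cosine of the angle between $w_i$ and $w_j$. Put
$$\psi(r)=\beta\big(\sqrt{1-r^2}+r\arcsin r-1\big)=\tfrac\beta2r^2+O(r^4).$$

**Proposition 1 (Loss decomposition).** We have $4\mathcal L=F:=F_1+F_2+F_3+F_4$, where
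$$F_1=\tfrac12\|V^TW-2I\|_F^2,\qquad F_2=\tfrac\gamma2\sum_i\|v_i\|^2\omega_i^2,\qquad F_3=\tfrac\beta2\|V^T\omega\|^2,$$
$$F_4=\tfrac12\sum_{i\ne j}\langle v_i,v_j\rangle\,\omega_i\omega_j\,\psi(r_{ij}).$$

The proof is in Appendix A. Two kinds of configuration matter.

*Paired configurations.* If $k=2d$ and $V=W=\varsigma\,[I,-I]^T$, the network computes $\varsigma^2x$. Gradient flow preserves this form, with $\dot\varsigma=\frac12\varsigma(1-\varsigma^2)$. A network that starts paired in this way, as in the "looks linear" initialization of [11], reaches zero loss at a dimension-free rate.

*Unpaired tight frames.* Suppose that $V=W$, that $W^TW=sI$, and that the rows have equal norms and sum to zero. Then $F_1+F_2+F_3=\frac d2[(s-2)^2+\gamma\rho s^2]$. The minimum is at $s=s_*$ and equals
$$2d\,\frac{\gamma\rho}{1+\gamma\rho}.\tag{1}$$

Among such frames, only $F_4$ rewards pairing. This term is cubic in the overlaps, so it exerts almost no force while the neurons are nearly orthogonal.

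## 3 Main Results: The Plateau and the Onset of Pairing

Define
$$\kappa=\frac{3}{4\pi}\rho(1-\rho)s_*,\qquad T_*=\frac{1}{2\kappa\sqrt{1-\rho}}\sqrt{\frac d{\log d}} .$$
For $\alpha=2$ this gives $T_*=\frac{2\sqrt2}{3}(3\pi-2)\sqrt{d/\log d}$.

**Theorem 2 (Plateau).** Fix $\theta\in(0,1)$. With high probability,
$$\frac2d\,\mathcal L(V(t),W(t))=\frac{\gamma}{\alpha+\gamma}+o(1)\qquad\text{uniformly for }\ 3\log(1/\sigma)\le t\le\theta T_* .$$
In particular, the relative error is at least $\gamma/(\alpha+\gamma)-o(1)$ on all of $[0,\theta T_*]$.

The bound transfers to the algorithm of [1].

**Corollary 3 (GD on the empirical loss).** Run GD from the same initialization on the empirical loss of $n\ge d^{12}$ samples, with step size $\mu\le d^{-5}$. With high probability, the population relative error is at least $\gamma/(\alpha+\gamma)-o(1)$ for the first $\theta T_*/\mu$ iterations.

The exponents are not optimized. A multi-output version of [1, Theorem 2] would cover all sufficiently large $n$ and all sufficiently small $\mu$. For $\sigma=1/d$, it would give relative error $o(1)$ after $O(\mu^{-1}\log d)$ steps. Corollary 3 shows that $\Omega(\mu^{-1}\sqrt{d/\log d})$ steps are needed.

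The next theorem describes the motion during the plateau. Let $u=\mathbf 1/\sqrt k$ and $\Pi=I-uu^T$. Let $P(t)$ be the orthogonal projector onto the column space of $\Pi(V(t)+W(t))$, and set $z_{ij}=P_{ij}(0)/\rho$.

**Theorem 4 (Riccati law).** Fix $\theta\in(0,1)$. With high probability, uniformly over $i\ne j$ and $12d^{1/4}\le t\le\theta T_*$,
$$r_{ij}(t)=\frac{z_{ij}}{1+\kappa z_{ij}t}+o(\epsilon).$$
The same formula holds for the cosine between $v_i$ and $v_j$. Moreover,
$$\min_{i\ne j}r_{ij}(\theta T_*)=-\frac{2\sqrt{1-\rho}+o(1)}{1-\theta}\,\epsilon .$$

Positive overlaps therefore decay, while negative overlaps grow in the order fixed by the initialization. On the scale $\epsilon$, the most negative overlap diverges exactly at $T_*$.

We do not prove that the loss falls after $T_*$, or that pairing is ever completed. Extrapolating the law to each neuron's best partner suggests a drop near $\sqrt2\,T_*$. We leave this as a conjecture.

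## 4 Related Work

**Nonlinear autoencoders.** Refinetti and Goldt [3] study widths much smaller than $d$. Nguyen [4] studies weight-tied networks in the mean-field regime. Closest to our setting, Shevchenko, Kögler, Hassani and Mondelli [2] treat proportional width and *odd* activations. For $k>d$ they show that random tight frames are asymptotically optimal, and for $k\le d$ they prove convergence of gradient methods. Our plateau height is their formula for the optimal error, evaluated at the ratio $\gamma$ of nonlinear to linear variance of the ReLU. For the ReLU this value is not optimal, since the minimum is zero. We show that training reaches it and stays there for a long time.

**Slow escape from flat regions.** An equation $\dot m\propto m^2$, with escape time $\sqrt d$, is familiar from single-index models of information exponent three [5]. Selection by the largest initial overlap appears in [6]. A $\sqrt d$ time scale also arises in an autoencoder on spiked data, whose dynamics reduce to two overlaps [7]. In these works the slow variables are overlaps with planted directions. Our target is linear and isotropic, and the slow variables are the $\binom k2$ overlaps among the trained neurons.

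**Stability beyond logarithmic time.** Glasgow, Wu and Bruna [8] use the weak curvature near high-order saddles to compare a polynomially wide network with its mean-field limit. We also use weak negative curvature. At linear width, however, the plateau is a finite-width effect, so we compare two finite networks with each other. We further use the conservation of imbalance [9], and a splitting into large and small coordinates in the style of Kahn and Szemerédi [10].

## 5 Overview and Key Ideas of the Proof

From now on we follow the gradient flow of $F=4\mathcal L$, which divides all times by four. The horizon becomes $T=\theta T_*/4\asymp1/\epsilon$. Put $t_0=\frac12\log(1/\sigma)$ and $h=d^{1/4}$, so that $t_0\ll h\ll T$. The trajectory has three phases.

1. **Growth** ($t\le t_0$). The two layers align and grow exponentially.
2. **Equilibration** ($t_0\le t\le3h$). The weights approach a tight frame with equal row norms.
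3. **Pair selection** ($3h\le t\le T$). The frame drifts under $F_4$.

The argument is a bootstrap. While the overlaps are small, $F$ has little negative curvature, so the weights are Lipschitz in the initialization. Each overlap then concentrates around its mean. The mean is small because the neurons are exchangeable, so the overlaps stay small.

### 5.1 Notation

The norm $\|\cdot\|$ is the operator norm, or the Euclidean norm for vectors, and $O(\cdot)$ refers to it. Constants $c,C$ depend only on $\alpha$ and $\theta$, and $d$ is large. We write $\operatorname{dg}(A)$ for the diagonal part of $A$. Set
$$a(t)=\min(1,\sigma e^{2t}),\qquad \eta=(\log d)^{-1/20},\qquad \bar\epsilon=\epsilon/\eta,\qquad \kappa_0=4\kappa/\rho .$$
Let $\zeta(t)$ equal $\bar\epsilon$ for $t\le2h$, equal $\eta\epsilon$ for $t\ge3h$, and be linear in between. Then
$$\zeta\ge\eta\epsilon\ge k^{-1/2},\qquad |\dot\zeta|=o(\zeta),\qquad \int_0^T\zeta=o(1).\tag{2}$$

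Let $Z$ be $V$ stacked on $W$. Define
$$S=\tfrac12\Pi(V+W),\qquad N=\tfrac12\Pi(V-W),\qquad p=V^Tu,\qquad q=W^Tu,$$
so that $V=S+N+up^T$ and $W=S-N+uq^T$. Also let
$$Q=\Pi-P,\quad R=V^TW-2I,\quad b=V^T\omega,\quad D=\operatorname{diag}(\omega_i^2),\quad \bar D=\tfrac1k\operatorname{tr}D,\quad \lambda=\gamma\bar D .$$
The imbalance $\iota_i=\|v_i\|^2-\omega_i^2$ is constant along the flow.

The normalized Gram matrices are $G=VV^T/a^2$ and $H=WW^T/a^2$. Define three symmetric matrices with zero diagonal by
$$m_{ij}=|G_{ij}|+|H_{ij}|,\qquad E_{ij}=\omega_i\omega_j\psi(r_{ij}),\qquad E'_{ij}=\beta\langle v_i,v_j\rangle\arcsin r_{ij},$$
and put $M=(E+E')/2$. The error in the Riccati equation is
$$\mathcal R_{ij}(t)=P_{ij}(t)-P_{ij}(0)+\kappa_0\int_0^tP_{ij}^2 .$$

### 5.2 Regular Trajectories

Let $g=Z(0)/\sigma$, which has i.i.d. $\mathcal N(0,1/d)$ entries. For a large constant $C_0$, consider the initial condition

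- **(R0)** $\|Z(0)\|\le C_0\sigma$, $\ s_{\min}(S(0))\ge\sigma/C_0$, $\ \max_i|\iota_i|\le\eta\sigma^2$, and $\kappa_0T\max_{i\ne j}|P_{ij}(0)|\le\sqrt\theta$,

where $s_{\min}$ is the least singular value. At time $t$, consider the conditions

- **(R1)** $\max_{i,j}m_{ij}\le\bar\epsilon$;
- **(R2)** $\max_i\sum_jm_{ij}^4\le\eta^2\epsilon^2$;
- **(R3)** $\max_{i,j}|H_{ii}-H_{jj}|\le\zeta(t)$;
- **(R4)** $\|A-(u^TAu)uu^T\|\le\eta\epsilon a^2$ for $A=E$ and $A=E'$;
- **(R5)** $\max_{i\ne j}|\mathcal R_{ij}|\le\eta^{1/4}\epsilon$.

For $\bar t\le T$, let $\Omega_{\bar t}$ be the set of $g$ that satisfy (R0) and whose trajectory satisfies (R1)–(R5) on $[0,\bar t]$. This set is invariant under permutations of the neurons. Lemmas 5–9 are deterministic, and hold on $\Omega_{\bar t}$ at all times $t\le\bar t$. All lemmas are proved in Appendix B.

### 5.3 Overview of the *Growth* and *Equilibration* Phases

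**Lemma 5 (Approach to a tight frame).** We have
$$\|Z\|\le Ca,\qquad s_{\min}(S),\ \omega_i\ge ca,\qquad \|b\|\le Ck^{-1/2},\qquad \|N\|+\|p\|+\|q\|\le C\zeta .$$
For $t\ge t_0$ we also have $E,E'\succeq-\eta\epsilon I$ and $\|S^TS-s_*I\|\le C(\zeta+e^{-c(t-t_0)})$.

**Lemma 6 (Overlaps).** For $i\ne j$,
$$P_{ij}(t)=\frac{P_{ij}(0)}{1+\kappa_0P_{ij}(0)t}+O(\eta^{1/4}\epsilon)=O(\epsilon).$$
For $t\ge3h$, both $G$ and $H$ equal $s_*P+O(\eta\epsilon)$, and
$$P_{ii}=\rho+O(\eta\epsilon),\qquad 2\rho(1-\rho)M_{ij}=\kappa_0P_{ij}^2+O(\eta\epsilon^2).$$

### 5.4 Stability of the Training Dynamics

Hats denote quantities on a second trajectory, started from $\hat g\in\Omega_{\bar t}$. We write $\ell=\|g-\hat g\|_F$.

**Lemma 7 (Lipschitz dependence).** $\|Z(t)-\hat Z(t)\|_F\le Ca(t)\,\ell$.

For a matrix-valued function on $\Omega_{\bar t}$, write $A=\mathcal O(x;y)$ if $\|A\|\le Cx$ and $\|A-\hat A\|_F\le Cy\ell$. Products obey
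$$\mathcal O(x;y)\,\mathcal O(x';y')=\mathcal O(xx';\,xy'+x'y).$$
"Lipschitz" always refers to dependence on $g\in\Omega_{\bar t}$.

### 5.5 Overview of the *Pair Selection* Phase

**Lemma 8 (Reduced dynamics).** We have
$$\dot P=-Q(\gamma D+M)P-P(\gamma D+M)Q+\mathcal O(\zeta;\zeta).\tag{3}$$
For $t\ge2h$, moreover, $D=\mathcal O(1;d^{-1/10})$.

The last statement says that the row norms forget the initialization. Entry $(i,j)$ of (3) still involves all $k^2$ entries of $M$. Once the single term containing $M_{ij}$ is removed, the rest depends only weakly on $g$.

**Lemma 9 (The Riccati error).** For $i\ne j$, we have $\mathcal R_{ij}(t)=f+O(\eta\epsilon)$ for a $C\sqrt\eta$-Lipschitz function $f$.

### 5.6 Concentration

**Lemma 10 (Self-improvement).** Suppose $\mathbb P(\Omega_t)\ge1/2$. Outside an event of probability $d^{-10}$, every $g\in\Omega_t$ satisfies (R1)–(R5) at time $t$ with the right-hand sides halved.

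**Lemma 11 (Initialization).** With high probability, both $\max_{i\ne j}|P_{ij}(0)|$ and $-\min_{i\ne j}P_{ij}(0)$ equal $(2+o(1))\rho\sqrt{1-\rho}\,\epsilon$. Furthermore, $\mathbb P(\Omega_0)\to1$.

## Appendix A. Useful Calculations

### A.1 Population Loss (Proposition 1)

Write $\phi(z)=(z+|z|)/2$. Odd and even functions of $x$ are orthogonal, so
$$8\mathcal L=\|V^TW-2I\|_F^2+\sum_{i,j}\langle v_i,v_j\rangle\,\mathbb E|w_i^Tx||w_j^Tx| .$$
By the arc-cosine formula [12], the expectation is $\omega_i\omega_j(\beta+\psi(r_{ij}))$. Since $\psi(1)=\gamma$, the proposition follows. ∎

### A.2 Population Gradient

The function $F$ is smooth wherever the $w_i$ are nonzero and pairwise non-parallel. Regular trajectories stay in this region by (R1) and Lemma 5. Since $\psi'=\beta\arcsin$, the flow is
$$\dot V=-WR^T-\gamma DV-\beta\omega b^T-EV,\qquad \dot W=-VR-\gamma DW-\Theta W-E'W.\tag{4}$$
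Here $\Theta=\gamma\operatorname{diag}(\iota)+\beta\operatorname{diag}(D^{-1/2}Vb)+J$, and $J$ is diagonal with
$$J_{ii}=\beta\sum_{j\ne i}\langle v_i,v_j\rangle\frac{\omega_j}{\omega_i}\Big(\sqrt{1-r_{ij}^2}-1\Big).$$
In particular, $\nabla F_4=(EV,(E'+J)W)$.

### A.3 Entrywise Estimates

Assume $\|Z\|\le Ca$, $\omega_i\ge ca$, (R1) and (R2). The rows of $G$ and $H$ have bounded norm, so $\sum_jm_{ij}^2\le C$. By Cauchy–Schwarz, $\sum_jm_{ij}^3\le C\eta\epsilon$.

After division by $a^2$, the quantities $E_{ij}$, $E'_{ij}$ and the $j$th summand of $J_{ii}$ are smooth functions of $(G_{ij},H_{ij},H_{ii},H_{jj})$. They vanish to orders $2$, $2$ and $3$ at $G_{ij}=H_{ij}=0$. Bounding row sums gives
$$\|E\|+\|E'\|\le Ca^2,\qquad \|J\|\le C\eta\epsilon a^2.\tag{5}$$

For two such states, put $\bar m=m+\hat m$ and
$$\delta_{ij}=|G_{ij}-\hat G_{ij}|+|H_{ij}-\hat H_{ij}|+\bar m_{ij}\big(|H_{ii}-\hat H_{ii}|+|H_{jj}-\hat H_{jj}|\big).$$
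Then $\|\delta\|_F\le C\|Z-\hat Z\|_F/a$. The mean value theorem gives $|J_{ii}-\hat J_{ii}|\le Ca^2\sum_j\bar m_{ij}^2\delta_{ij}$, as well as the first bound below. The second follows by Cauchy–Schwarz and (R2):
$$|E_{ij}-\hat E_{ij}|+|E'_{ij}-\hat E'_{ij}|\le Ca^2\bar m_{ij}\delta_{ij},\qquad \|J-\hat J\|_F\le C\eta\epsilon a^2\|\delta\|_F.\tag{6}$$

### A.4 Gaussian Facts

We use two standard results [13, Proposition 5.34 and Corollary 5.35]. Each fails with probability at most $2e^{-s^2/2}$.

- An $L$-Lipschitz function of a standard Gaussian vector is within $sL$ of its mean.
- The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, are within $\sqrt{n_2}+s$ of $\sqrt{n_1}$.

Suppose $f(g)$ is $L$-Lipschitz on a set $\Omega$ with $\mathbb P(\Omega)\ge1/2$. Extend it to the whole space with the same constant. The extension has variance at most $L^2/d$, by the Gaussian Poincaré inequality. Its mean is therefore within $2L/\sqrt d$ of $\mathbb E[f\mid\Omega]$, and
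$$\mathbb P\Big(g\in\Omega,\ \big|f-\mathbb E[f\mid\Omega]\big|>(2+s)L/\sqrt d\Big)\le2e^{-s^2/2}.\tag{7}$$

## Appendix B. Proof of Key Lemmas

### B.1 Approach to a Tight Frame (Lemma 5)

Fix a large constant $C_1$. The provisional bounds
$$\|Z\|\le C_1a,\qquad s_{\min}(S)\ge a/C_1,\qquad \|N\|\le d^{-1/4}\tag{8}$$
hold strictly at $t=0$. We show that they improve strictly as long as they hold. Constants may depend on $C_1$ unless we say otherwise.

We have $\|Z\|_F^2\ge2\|S\|_F^2\ge cda^2$. Together with (R0) and (R3), this gives $\omega_i\asymp a$. Thus (5) applies, and $\|\Pi\omega\|\le C\sqrt k\,\zeta a$.

**Step 1: the vector $b$.** Let $\mathcal V,\mathcal W$ be the right-hand sides of (4) without the terms containing $b$. Both are $O(a)$. Put $\xi_i=\langle w_i/\omega_i,\mathcal W_i\rangle$. Then $\dot\omega=\xi-\beta Vb$, and
$$\dot b=-\beta\big(\|\omega\|^2I+V^TV\big)b+\mathcal V^T\omega+V^T\xi.\tag{9}$$
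Hence $\frac d{dt}\|b\|\le-cka^2\|b\|+C\sqrt k\,a^2$. Since $\|b(0)\|\le C\sqrt k\sigma^2$, we get $\|b\|\le Ck^{-1/2}$. It follows that $\|\Theta\|\le C\eta\epsilon$.

**Step 2: the vectors $p$ and $q$.** From $b=V^T\Pi\omega+(u^T\omega)p$ we get
$$\|p\|\le C\big((ka)^{-1}+\zeta a\big).$$
Also $\|p\|\le Ca$, so $\|p\|\le C\zeta$. Let $e'=u^TE'u$. By (4), (R3) and (R4),
$$\dot q=-(\lambda+e')q+O\big((ka)^{-1}+\zeta a\big).$$
While $a\le k^{-1/2}$, we have $\|q\|\le Ck^{-1/2}$. From then until $t_0$, the coefficient $\lambda+e'=O(a^2)$ has bounded integral and the forcing has integral $O(\zeta)$. So $\|q\|\le C\zeta$ up to $t_0$.

Now let $t\ge t_0$. We have $\arcsin r_{ij}=(1+o(1))H_{ij}/\bar D$ uniformly in $i\ne j$, and $\sum_{i,j}G_{ij}H_{ij}=\|V^TW\|_F^2$. Therefore
$$e'=\frac{\beta}{k\bar D}\big(\|V^TW\|_F^2-k\bar D^2\big)+o(1).$$
By (8), $\|V-W\|_F=o(\sqrt d)$, so
$$\|V^TW\|_F^2\ge(\operatorname{tr}V^TW)^2/d=(1+o(1))k^2\bar D^2/d.$$
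As $k\ge2d$, this gives $e'>0$. Thus $q$ is damped at a constant rate, and (2) gives $\|q\|\le C\zeta$. Also $u^TEu\ge0$ because $\psi\ge0$. Now (R4) yields $E,E'\succeq-\eta\epsilon I$.

**Step 3: the matrix $N$.** Put $X=\Pi V$ and $Y=\Pi W$. The bounds so far reduce (4) to
$$\dot X=2Y-YY^TX-\lambda X+O(\zeta a),\qquad \dot Y=2X-XX^TY-\lambda Y+O(\zeta a).$$
The matrix $B=XX^T-YY^T$ satisfies $\dot B=-2\lambda B+O(\zeta a^2)$. Since $\int_0^{t_0}a^2\le1$ and $\lambda\ge c$ after $t_0$, we get $\|B\|\le C\zeta$. With $K=SS^T+NN^T\succeq0$, the same equations give
$$\dot N=-\big((2+\lambda)I+K\big)N+\tfrac12BS+O(\zeta a),$$
$$\dot S=\big((2-\lambda)I-K\big)S+\tfrac12BN+O(\zeta a).$$
The first equation gives $\|N\|\le C\zeta$, which improves the last bound in (8). The second becomes
$$\dot S=S\big((2-\lambda)I-S^TS\big)+O(\zeta a),\qquad \lambda=\tfrac\gamma k\operatorname{tr}S^TS+O(\zeta).$$

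**Step 4: the singular values.** Let $x\ge y$ be the extreme eigenvalues of $S^TS$. Almost everywhere,
$$(\log x)'=2(2-\lambda-x)+O(\zeta),\qquad(\log y)'=2(2-\lambda-y)+O(\zeta).\tag{10}$$
Subtracting and using (2) gives $x/y\le C_2:=2C_0^4$. Hence
$$(1/x)'\ge-(4+O(\zeta))/x+2,\qquad (1/y)'\le-(4-O(\zeta))/y+4C_2 .$$
Integrating gives $ca^2\le y\le x\le Ca^2$. These two constants do not depend on $C_1$, because $\int\zeta=o(1)$.

If $a\ge d^{-1/4}$, Steps 2 and 3 give $\|Z\|\le2\|S\|$. While $a\le d^{-1/4}$, we use (4) directly. The term $-\beta\omega b^T=-\beta\omega\omega^TV$ cannot increase $\|Z\|$, so
$$\tfrac d{dt}\|Z\|\le\big(2+O(a^2+\zeta)\big)\|Z\| .$$
Thus $\|Z\|\le2C_0a$ in this range. For large $C_1$, all of (8) has now improved.

Finally, for $t\ge t_0$, (10) gives
$$\big(\log\tfrac xy\big)'\le-c\log\tfrac xy+C\zeta,\qquad (\log x)'=2(1+\gamma\rho)(s_*-x)+O(x-y+\zeta).$$
By (2), first $x-y$ and then $|x-s_*|$ are at most $C(\zeta+e^{-c(t-t_0)})$. ∎

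### B.2 Overlaps (Lemma 6)

The function $y(t)=P_{ij}(0)/(1+\kappa_0P_{ij}(0)t)$ solves $\dot y=-\kappa_0y^2$. It is $O(\epsilon)$ on $[0,T]$ by (R0). As long as $|P_{ij}-y|\le\epsilon$, (R5) gives
$$|P_{ij}(t)-y(t)|\le\eta^{1/4}\epsilon+C\epsilon\int_0^t|P_{ij}-y| .$$
Since $\epsilon T\le C$, Grönwall's inequality proves the first claim.

For $t\ge3h$, Lemma 5 gives $V,W=S+O(\eta\epsilon)$ and $SS^T=s_*P+O(\eta\epsilon)$. This proves the claim on $G$ and $H$. The claim on $P_{ii}$ follows from (R3) and $\operatorname{tr}P=d$. Expanding $\psi$ and $\arcsin$ gives
$$E_{ij}+E'_{ij}=\Big(\frac\beta2+\beta\Big)\frac{s_*}{\rho}P_{ij}^2+O(\eta\epsilon^2).$$
Multiply by $\rho(1-\rho)$ and use $\kappa_0=\frac3\pi(1-\rho)s_*$. ∎

### B.3 Lipschitz Dependence (Lemma 7)

Let $\nu(t)=\bar\epsilon$ for $t<3h$ and $\nu(t)=\epsilon$ afterwards. Then $\zeta\le\nu$ and $\int_0^T\nu\le C$. By (R1) and Lemma 6, $m_{ij}\le C\nu$.

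Put $\Delta=Z-\hat Z$, with blocks $\Delta_V,\Delta_W$. We bound $\Gamma_j=\langle\nabla F_j(Z)-\nabla F_j(\hat Z),\Delta\rangle$ from below.

**The terms $F_1$ and $F_2$.** Direct expansion gives
$$\Gamma_1=\|R-\hat R\|_F^2+\langle R+\hat R,\Delta_V^T\Delta_W\rangle\ge-\tfrac12\big(\|R\|+\|\hat R\|\big)\|\Delta\|_F^2,$$
$$\Gamma_2=\gamma\sum_i\Big[\tfrac{\omega_i^2+\hat\omega_i^2}2\|v_i-\hat v_i\|^2+\tfrac{\|v_i\|^2+\|\hat v_i\|^2}2\|w_i-\hat w_i\|^2+(\omega_i^2-\hat\omega_i^2)(\|v_i\|^2-\|\hat v_i\|^2)\Big].$$
The last product is at least $-(\iota_i-\hat\iota_i)^2/4$. Hence
$$\Gamma_2\ge\big(\tfrac12(\lambda+\hat\lambda)-C\zeta\big)\|\Delta\|_F^2-\|\iota-\hat\iota\|^2 .$$
Before $t_0$, we have $\|R\|\le2+Ca^2$. After $t_0$, both $\|R\|$ and $\lambda$ equal $2-s_*=\gamma\rho s_*$ up to $O(\zeta+e^{-c(t-t_0)})$. The leading terms of the two bounds then cancel.

**The term $F_3$.** Let $db_Z$ be the differential of $b$ at $Z$. Then
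$$\hat b-b+db_Z(\Delta)=\sum_i\Big[(\omega_i-\hat\omega_i)(v_i-\hat v_i)+\big(\hat\omega_i-\langle w_i/\omega_i,\hat w_i\rangle\big)v_i\Big].$$
The last scalar factor lies in $[0,\|w_i-\hat w_i\|^2/(2\omega_i)]$, so the sum is $O(\|\Delta\|_F^2)$. The same holds with the trajectories exchanged. Thus
$$\Gamma_3\ge\beta\|b-\hat b\|^2-C(\|b\|+\|\hat b\|)\|\Delta\|_F^2\ge-Ck^{-1/2}\|\Delta\|_F^2 .$$

**The term $F_4$.** Write $EV-\hat E\hat V=E\Delta_V+(E-\hat E)\hat V$, and treat $(E'+J)W$ in the same way. By (5), (6) and Lemma 5,
$$\Gamma_4\ge-C\big(\nu+a^2\mathbf 1_{t<t_0}\big)\|\Delta\|_F^2 .$$

Adding the four bounds gives
$$-\langle\nabla F(Z)-\nabla F(\hat Z),\Delta\rangle\le\Big(\frac{\dot a}{a}+Ce^{-c|t-t_0|}+C\nu\Big)\|\Delta\|_F^2+\|\iota-\hat\iota\|^2.\tag{11}$$
The left side is $\frac12\frac d{dt}\|\Delta\|_F^2$. By conservation, $\|\iota-\hat\iota\|\le C\sigma^2\ell$. Grönwall's inequality gives
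$$\|\Delta\|_F^2\le C(a/\sigma)^2(\sigma^2+\sigma^4T)\ell^2\le Ca^2\ell^2.\qquad∎$$

### B.4 Reduced Dynamics (Lemma 8)

**Step 1: the vector $b$.** By Lemma 7 and (6), the matrices $V,W,S,\mathcal V,\mathcal W$ are $\mathcal O(a;a)$. The vectors $\omega,\xi$ are $\mathcal O(\sqrt k\,a;a)$. Subtracting two copies of (9) gives
$$\tfrac d{dt}\|b-\hat b\|\le-cka^2\|b-\hat b\|+C\sqrt k\,a^2\ell .$$
The initial difference is at most $C\sqrt k\sigma^2\ell$. Hence $b=\mathcal O(k^{-1/2};k^{-1/2})$. With (5) and (6), this gives $\Theta=\mathcal O(\eta\epsilon;\eta\epsilon)$.

**Step 2: the equation for $P$.** Let $R_s,R_a$ be the symmetric and antisymmetric parts of $R$. By (4),
$$\dot S=-SR_s-NR_a-\tfrac\gamma2\Pi D(V+W)-\tfrac12\Pi\big(\beta\omega b^T+\Theta W+EV+E'W\big).$$
Each of $N,p,q,V-S,W-S$ is $\mathcal O(\min(\zeta,a);a)$. Since $R=(S+N)^T(S-N)+pq^T-2I$,
$$R_s=S^TS-2I+\mathcal O(\zeta;\zeta),\qquad R_a=\mathcal O(\zeta a;a^2).$$
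By (R3), (R4) and (6), each of $\Pi Du$, $\Pi E$ and $\Pi E'$ is $\mathcal O(\zeta a^2;a^2)$. Also $\Pi\omega=\mathcal O(\sqrt k\,\zeta a;a)$ and $V+W=2S+u(p+q)^T$. The product rule now gives
$$\dot S=S(2I-S^TS)-\Pi(\gamma D+M)S+\mathcal O(\zeta a;\zeta a).\tag{12}$$
The pseudoinverse $S^+=(S^TS)^{-1}S^T$ is $\mathcal O(1/a;1/a)$, so $P$ and $Q$ are $\mathcal O(1;1)$. We have $QS=0$ and $\dot P=Q\dot SS^++(Q\dot SS^+)^T$. Thus (12) implies (3).

**Step 3: the row norms.** Let $t\ge h$, so that $a=1$. We can write
$$\tfrac12(VV^T+WW^T)=SS^T+NN^T+uz^T+zu^T,\qquad z=\mathcal O(1;1).$$
Take diagonals, and use $u_i=k^{-1/2}$ and $\operatorname{diag}(\iota)=\mathcal O(\sigma^2;\sigma^2)$. This gives
$$D=\operatorname{dg}(SS^T)+\mathcal O(\bar\epsilon;\bar\epsilon).\tag{13}$$
Next, $uu^TDS=uu^T(D-\bar DI)S=\mathcal O(\bar\epsilon;\bar\epsilon)$, because $(D-\bar DI)u=\mathcal O(\zeta;k^{-1/2})$. Also $\Pi M=\mathcal O(\bar\epsilon;\bar\epsilon)$ by (R4) and (6).

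Put $A_1=S^TS-s_*I$ and $A_2=\operatorname{dg}(SS^T)-\rho s_*I$. Both are $O(\bar\epsilon)$, by Lemma 5, (R3) and (13). Equation (12) becomes
$$\dot S=-SA_1-\gamma A_2S+\mathcal O(\bar\epsilon;\bar\epsilon).$$
In particular, $\|\dot S\|\le C\bar\epsilon$.

For two trajectories, let $\Delta=S-\hat S$ and $\bar S=(S+\hat S)/2$. Then, exactly,
$$Y_1:=A_1-\hat A_1=\bar S^T\Delta+\Delta^T\bar S,\qquad Y_2:=A_2-\hat A_2=2\operatorname{dg}(\bar S\Delta^T).$$
Set $\Xi=\bar SY_1+\gamma Y_2\bar S$ and $\Phi=\|Y_1\|_F^2+\gamma\|Y_2\|_F^2=2\langle\Delta,\Xi\rangle$. The equation for $\dot S$ gives $\|\dot\Delta+\Xi\|_F\le C\bar\epsilon\ell$. Therefore
$$\tfrac d{dt}\|\Delta\|_F^2=-\Phi+O(\bar\epsilon\ell^2),$$
$$\dot\Phi=4\langle\dot\Delta,\Xi\rangle+O(\bar\epsilon\ell^2)=-4\|\Xi\|_F^2+O(\bar\epsilon\ell^2).$$
Let $t\ge2h$. The first identity gives $\int_{t-h}^t\Phi\le C\ell^2$. The second then gives
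$$\Phi(t)\le C(h^{-1}+\bar\epsilon h)\ell^2\le Cd^{-1/5}\ell^2 .$$
By (13), $\|D-\hat D\|_F\le Cd^{-1/10}\ell$. ∎

### B.5 The Riccati Error (Lemma 9)

We examine the integrand $\dot P_{ij}+\kappa_0P_{ij}^2$ using (3). By Lemma 6, the off-diagonal entries of $P$ and $Q$ are $O(\epsilon)$. Their rows have norm at most one, so $\sum_lQ_{il}^2P_{lj}^2\le C\epsilon^2$. Since $QP=0$,
$$(QDP)_{ij}=\sum_lQ_{il}P_{lj}(D_{ll}-\bar D).$$
This function has Lipschitz constant at most $C(\zeta+\epsilon L_D)$, where $L_D$ is that of $D$.

*Times up to $3h$.* Here $L_D\le C$ and $QMP=\mathcal O(\bar\epsilon;\bar\epsilon)$. The whole integrand is $C\bar\epsilon$-Lipschitz. Its integral has Lipschitz constant $Ch\bar\epsilon=o(\eta)$.

*Times after $3h$.* By Lemma 8, $(QDP)_{ij}$ and the error term in (3) are $C\eta\epsilon$-Lipschitz. We claim that
$$(QMP)_{ij}-Q_{ii}M_{ij}P_{jj}\quad\text{is }C\sqrt\eta\,\epsilon\text{-Lipschitz.}$$
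First replace $Q,P$ by $\hat Q,\hat P$. The expression changes by at most $C(\|\Pi M\Pi\|+|M_{ij}|)\ell\le C\eta\epsilon\ell$. Then replace $M$ by $\hat M$. By (6) and Cauchy–Schwarz, the further change is at most
$$C\ell\Big(\sum_{(l,l')\ne(i,j)}\hat Q_{il}^2\,\bar m_{ll'}^2\,\hat P_{l'j}^2\Big)^{1/2}.$$
The terms with $l\ne i$ sum to at most
$$\sum_{l'}\hat P_{l'j}^2\Big(\sum_{l\ne i}\hat Q_{il}^4\Big)^{1/2}\Big(\sum_l\bar m_{ll'}^4\Big)^{1/2}\le C\epsilon\cdot\eta\epsilon ,$$
by (R2). The terms with $l'\ne j$ are bounded in the same way. This proves the claim.

The same estimates apply to the transposed terms in (3). What remains of the integrand is
$$\kappa_0P_{ij}^2-(Q_{ii}P_{jj}+Q_{jj}P_{ii})M_{ij},$$
which is $O(\eta\epsilon^2)$ by Lemma 6. Integrating over a time at most $C/\epsilon$ completes the proof. ∎

### B.6 Self-Improvement (Lemma 10)

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\Omega_t]$. Under this law the neurons are exchangeable. Except in the treatment of (R4), we use (7) with $s=C\sqrt{\log d}$ and a union bound over indices. An $L$-Lipschitz function is then within $CL\epsilon$ of its conditional mean.

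**(R1).** Since $\|H\|\le C$, we have $|\sum_{i\ne j}H_{ij}|\le Ck$. Hence $\mathbb E_tH_{ij}=O(1/k)$. By Lemma 7, $H_{ij}$ is $C$-Lipschitz. The same holds for $G_{ij}$, so $m_{ij}\le C\epsilon=o(\bar\epsilon)$.

**(R2).** Integrating (7) gives $\mathbb E_tm_{ij}^4\le C/d^2$. The function $(\sum_jm_{ij}^4)^{1/4}$ is therefore $C$-Lipschitz with mean $O(d^{-1/4})$. Thus $\sum_jm_{ij}^4\le C/d=o(\eta^2\epsilon^2)$.

**(R3).** The difference $H_{ii}-H_{jj}$ has mean zero. It is always $C$-Lipschitz, and it is $Cd^{-1/10}$-Lipschitz for $t\ge2h$ by Lemma 8. In either range it is $o(\zeta(t))$.

**(R5).** Since $Pu=0$ and $\operatorname{tr}P=d$, we always have $\sum_{i\ne j}P_{ij}=-d$ and $\sum_{i\ne j}P_{ij}^2\le d$. Hence $|\mathbb E_t\mathcal R_{ij}|\le CT/k\le C\epsilon/\log d$. Lemma 9 now gives $|\mathcal R_{ij}|\le C\sqrt\eta\,\epsilon=o(\eta^{1/4}\epsilon)$.

**(R4).** Let $A$ be $E/a^2$ or $E'/a^2$. By exchangeability and (5), $\mathbb E_tA=\bar e\,(kuu^T-I)$ with $\bar e=O(1/k)$. It suffices to show that $\tilde A=A-\mathbb E_tA$ has norm $o(\eta\epsilon)$. For fixed vectors $x,y$ of norm at most $2$, (6) shows that $x^TAy$ has Lipschitz constant at most
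$$C\sup_{g,\hat g}\Big(\sum_{i,j}x_i^2y_j^2\bar m_{ij}^2\Big)^{1/2}\le C\min\big(\|x\|_\infty,\bar\epsilon\big).$$

Take a $1/4$-net of the unit sphere with at most $9^k$ points. Then $\|\tilde A\|\le2\max|x^T\tilde Ax|$ over the net. Put $\Lambda=(\log d)^{1/4}$. Split $x=x'+x''$, where $x'$ keeps the coordinates of size at most $\Lambda/\sqrt k$. Then
$$x^T\tilde Ax=x'^T\tilde A(x+x'')+x''^T\tilde Ax'' .$$
For the first term, (7) with $s=C\sqrt k$ gives the bound $C\Lambda/\sqrt d$ on the whole net.

The vector $x''$ has at most $k/\Lambda^2$ nonzero coordinates. So the second term is bounded by the largest norm of a principal submatrix of $\tilde A$ of that size. Nets for all such submatrices have $\exp(Ck\Lambda^{-2}\log\Lambda)$ points in total. By (7), these norms are at most $C\bar\epsilon\sqrt{\log\Lambda}/\Lambda$.

Both bounds are $o(\eta\epsilon)$, and they fail with probability at most $e^{-\sqrt d}$. ∎

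### B.7 Initialization (Lemma 11)

The matrix $P=P(0)$ projects onto a uniformly random $d$-dimensional subspace of $u^\perp$. Fix a set $\mathcal I$ of $n_0=\lfloor k/\log^2k\rfloor$ indices. Let $\Pi'$ project onto the vectors in $u^\perp$ that vanish on $\mathcal I$. Let $B$ consist of the rows of $P\Pi'$ indexed by $\mathcal I$. The estimates leading to (14) hold with probability $1-O(k^{-3})$.

For a unit vector $x\in u^\perp$, the variable $x^TPx$ is distributed as the squared length of a fixed projection of a uniform unit vector. Concentration on the sphere and a net in dimension $n_0$ give
$$K:=(I-\Pi')P(I-\Pi')=\rho(\Pi-\Pi')+O(1/\log k).$$
The matrix $BB^T$ is the $\mathcal I\times\mathcal I$ block of $K-K^2$. Hence $BB^T=\rho(1-\rho)I+O(1/\log k)$.

The law of $B$ is invariant under orthogonal maps of the range of $\Pi'$. So $B=(BB^T)^{1/2}U$, where $U$ has uniformly random orthonormal rows in that range and is independent of $BB^T$. Let $\Gamma$ be an $n_0\times k$ matrix with i.i.d. $\mathcal N(0,1/k)$ entries. Then $\Gamma\Pi'$ has a representation of the same kind, with left factor $I+O(1/\log k)$. Using the same $U$ for both gives a coupling
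$$B=\sqrt{\rho(1-\rho)}\,\Gamma\Pi'+\mathcal EU,$$
where $\mathcal E=O(1/\log k)$ is independent of $U$. The entries of $\mathcal EU$ are $o(\epsilon)$. On the columns outside $\mathcal I$, multiplication by $\Pi'$ only subtracts a row average, which is $O(k^{-1/2})$. Therefore
$$P_{ij}=\sqrt{\rho(1-\rho)}\,\Gamma_{ij}+o(\epsilon)\qquad(i\in\mathcal I,\ j\notin\mathcal I).\tag{14}$$

The minimum of these $k^{2-o(1)}$ independent Gaussians is $-(2+o(1))\sqrt{\log k/k}$ with high probability. Thus $\min_{i\ne j}P_{ij}\le-(2-o(1))\rho\sqrt{1-\rho}\,\epsilon$. Conversely, for fixed $\delta>0$, (14) shows that a given pair has $|P_{ij}|>(2+\delta)\rho\sqrt{1-\rho}\,\epsilon$ with probability $o(k^{-2})$. Exchangeability and a union bound complete the first claim.

It follows that $\kappa_0T\max_{i\ne j}|P_{ij}|\to\theta<\sqrt\theta$ in probability. The rest of (R0) follows from Section A.4.

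On the set defined by (R0), the matrices $G(0)$ and $H(0)$ are $C$-Lipschitz. The argument of Section B.6 therefore gives (R1)–(R3) at time zero with high probability. On the set defined by (R0)–(R3), estimate (6) applies, and the same argument gives (R4). Condition (R5) is trivial at time zero. ∎

## Appendix C. Proof of Main Theorems

### C.1 Proof of Theorems 2 and 4

We first show that $\mathbb P(\Omega_T)\to1$. Divide $[0,T]$ into $O(d^{7/2})$ intervals of length at most $d^{-3}$. Let $[t,t']$ be one of them, and suppose $g\in\Omega_t$ satisfies the halved conditions at time $t$.

Until one of (R1)–(R5) fails, Lemma 5 and (4) give $\|\frac d{dt}(Z/a)\|_F\le C\sqrt d$. On $[t,t']$, the matrices $G,H,P,E/a^2,E'/a^2$ and the numbers $\mathcal R_{ij}$ therefore move by $O(d^{-5/2})$. All the corresponding thresholds are at least $1/d$, and $\zeta$ changes by a factor $1+o(1)$. So no condition fails on $[t,t']$.

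By Lemma 10, $\mathbb P(\Omega_{t'})\ge\mathbb P(\Omega_t)-d^{-10}$ whenever $\mathbb P(\Omega_t)\ge1/2$. Lemma 11 and induction give $\mathbb P(\Omega_T)\to1$.

Now work on $\Omega_T$. In the time range of Theorem 2, the rescaled time satisfies $t-t_0\ge\frac14\log d$. Lemma 5 and (R3) give
$$F_1=\tfrac d2(2-s_*)^2+o(d),\qquad F_2=\tfrac d2\gamma\rho s_*^2+o(d),\qquad F_3=O(1/k).$$
By (R4), $F_4=\frac12\operatorname{tr}(V^TEV)=O(\eta\epsilon d+\|p\|^2)=o(d)$. Thus $F$ equals (1) up to $o(d)$. The loss is nonincreasing, so the lower bound extends to earlier times. This proves Theorem 2.

For rescaled times $t\ge3h$, Lemma 6 shows that both cosines equal $P_{ij}/\rho+O(\eta\epsilon)$. Its formula for $P_{ij}$, written in the original time, is the Riccati law. By Lemma 11, $\min_{i\ne j}z_{ij}=-(1+o(1))/(\kappa T_*)$. The map $z\mapsto z/(1+\kappa zt)$ is increasing on the relevant range, which gives the formula for the minimum. This proves Theorem 4. ∎

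### C.2 Proof of Corollary 3

Take $\phi'(0)=1$, and let $\Sigma_{ij}$ be the sample average of $\mathbf 1\{w_i^Tx\ge0\}\mathbf 1\{w_j^Tx\ge0\}\,xx^T$. The empirical gradients in $v_i$ and $w_i$ are, respectively,
$$\sum_j(w_j^T\Sigma_{ij}w_i)v_j-\Sigma_{ii}w_i\qquad\text{and}\qquad\sum_j\langle v_i,v_j\rangle\Sigma_{ij}w_j-\Sigma_{ii}v_i .$$
Lemma 10 of [1] states that if $n\ge Cd\,\delta^{-2}\log^2(1/\delta)$, then with probability $1-3e^{-cd}$ these matrices are within $\delta$ of their means, uniformly over all nonzero weights. We take $\delta=d^{-5}$. The gradient error is then at most $Cd^{-7/2}a$ in Frobenius norm, at every state with nonzero $w_i$ and operator norm $O(a)$.

Let $g\in\Omega_T$. Let $\hat Z(t)$ be the linear interpolation of the GD iterates in rescaled time, and put $\Delta=Z-\hat Z$. Suppose that $\|\Delta\|_F\le d^{-2}a$ up to time $t$. Then $\hat Z$ satisfies, with adjusted constants, all the pointwise bounds used to derive (11). So (11) holds for this pair.

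By (4) and (6), $\nabla F$ is $Cd$-Lipschitz between such states. One GD step has Frobenius length $O(\mu\sqrt d\,a)$. Hence
$$\big\|\tfrac d{dt}\hat Z+\nabla F(\hat Z)\big\|_F\le Cd^{-7/2}a .$$
By homogeneity of the ReLU, the first-order change of $\hat\iota$ in a step vanishes. The second-order change has norm $O(\mu^2da^2)$. Summing over steps gives $\|\iota-\hat\iota\|\le C\mu Tda^2$.

Insert these bounds into (11). The quantity $y=\|\Delta\|_F^2/a^2$ satisfies
$$\dot y\le C\big(e^{-c|t-t_0|}+\nu+1/T\big)y+CTd^{-7},\qquad y(0)=0 .$$
Thus $y\le Cd^{-6}$. This improves the assumed bound, which therefore holds on all of $[0,T]$. The population losses along the two trajectories differ by $o(1)$, and Theorem 2 completes the proof. ∎
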